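# Sharp Outer-Iteration Bounds for Row-Polar LP-Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polar LP-Newton (P-LPN) solves a linear program with $m$ inequalities and $n$ variables by projecting points of the objective ray onto a hull of normalized rows. Li, Matsuno, and Shi bound the number of projections by $O(n^2\mathcal L)$ for rational input of length $\mathcal L$. We prove that the worst-case number is $\Theta(\mathcal L)$.

We then bound the count in terms of the constraint matrix alone. For arbitrary real right-hand sides, objectives, interior points, and admissible initial targets, P-LPN makes $O(m\log 2n+n\log(2n/\delta))$ projections. Here $\delta$ is the least nonzero distance from a unit-length row to a span of rows. For totally unimodular matrices the count is $O((m+n)\log 2n)$. Examples attain the second term of the general bound, and the first up to the factor $\log 2n$. A further bound is invariant under diagonal scaling of the variables. The algorithm is unchanged, and inner Wolfe work is not counted.

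## 1 Introduction

P-LPN, introduced by Li, Matsuno, and Shi (2026), starts from an inequality-form LP and a strictly feasible point. It divides each row by its slack and takes the convex hull of these vectors and the origin. An outer iteration projects a point of the objective ray onto this hull and moves to the place where the resulting supporting hyperplane crosses the ray.

The main complexity theorem of that paper gives $O(n^2\mathcal L)$ outer iterations, where $\mathcal L$ encodes the normalized rows, the objective, and the initial target. Because normalization mixes the slacks into the rows, this bound can be arbitrarily large even for a network matrix. For real data, the same paper gives an exponential bound.

Our analysis works in the original LP. Every nonterminal projection supplies a feasible point and complementary multipliers for a perturbed objective. Comparing the multipliers of one iteration with the slacks of another gives the following results.

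1. *The exact order for rational data.* P-LPN makes at most $3\mathcal L+\frac32\log_2n+3$ outer iterations (Theorem 1). Some instances require $\Omega(\mathcal L)$ (Theorem 4).
2. *Bounds depending only on the matrix.* For real data, the count is $O(m\log2n+n\log(2n/\delta))$ (Theorem 2). It is also $O(mn\log(2n\kappa^*))$, where $\kappa^*$ is the circuit imbalance under the best row and column scaling (Theorem 3).
3. *Sharpness of the matrix bound.* Theorem 2 cannot be improved below order $m$ in its first term or order $n\log(2n/\delta)$ in its second (Proposition 1 and Theorem 4).

| Data | Li et al. (2026) | This paper |
|---|---|---|
| Rational, of length $\mathcal L$ | $O(n^2\mathcal L)$ | $\Theta(\mathcal L)$ |
| Normalized rows and objective over a fixed finite set of rationals | $O(n^2\log 2n)$ | $O(n\log 2n)$ |
| Rational matrix of length $\mathcal L_A$, other data real | exponential | $O(n\mathcal L_A)$ |
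| Totally unimodular matrix, other data real | exponential | $O((m+n)\log2n)$ |

Section 2 discusses earlier work. Section 3 derives the basic estimates, Sections 4–5 prove the upper bounds, and Section 6 gives the examples. Sections 7–8 discuss the scope of the results.

## 2 Related Work

LP-Newton originates with Fujishige et al. (2009), who project onto a zonotope using the algorithm of Wolfe (1976). Kitahara and Sukegawa (2019) add binary search to the zonotope method and, under an integrality assumption, obtain a projection count linear in the input length. Our closest predecessor is Theorem 3 of Li et al. (2026), which combines a Newton-halving inequality with determinant estimates for a tangent-cone Gram system. We use a primal counterpart of that inequality and need no Gram system. Such inequalities, and their combination with the arithmetic–geometric mean inequality, go back to Radzik (1992).

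Bounds depending only on the constraint matrix were developed for other algorithms by Tardos (1986) and Vavasis and Ye (1996). Dadush et al. (2020) obtained a scaling-invariant bound using optimized circuit imbalances. The parameter $\delta$ is due to Brunsch and Röglin (2013).

Lemma 3 below is a version of the proximity estimate of Cook et al. (1986), in the form given by Eisenbrand and Vempala (2017, Lemma 2). Lemma 4 follows the pattern of Tardos's variable-fixing argument. Determinant potentials are familiar from ellipsoid and rescaling methods. Here such a potential appears only in the analysis, where it separates the dependence on $m$ from that on $\delta$.

Our main lower-bound family adapts the folding construction of Ben-Tal and Nemirovski (2001), generalized by Kaibel and Pashkovich (2011), from a circle to a hyperbola.

## 3 Row-Polar Iteration and Primal–Dual Estimates

**Problem and algorithm.** Consider $\max\{c^Tx:Ax\le b\}$, where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_i^T$ and $c\ne0$. Moving a strictly feasible point $\bar x$ to the origin gives

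$$
(\mathrm P)\qquad \max\{c^Tx:x\in P\},\qquad P:=\{x:Ax\le s\},\qquad s:=b-A\bar x>0 .
$$

Thus $A$ always denotes the original matrix. The generators are $v_0:=0$ and $v_i:=a_i/s_i$, and $\mathcal Q$ is their convex hull. Norms are Euclidean unless marked otherwise, and arithmetic is exact.

P-LPN starts from any $t_0>\max_{0\le i\le m}c^Tv_i/\|c\|^2$. We call such a value *admissible*. Iteration $k$ computes

$$
z_k:=\operatorname{Proj}_{\mathcal Q}(t_kc),\qquad d_k:=t_kc-z_k,\qquad h_k:=d_k^Tz_k=\max_{0\le i\le m}d_k^Tv_i\ge0 .
$$

It also returns a *corral* $C_k$. This set indexes affinely independent generators with $z_k=\sum_{i\in C_k}\lambda_iv_i$, where the weights $\lambda_i$ are positive and sum to one.

The method stops if $h_k=0$, which includes the case $d_k=0$. Otherwise it sets $t_{k+1}:=h_k/(c^Td_k)$. This number is positive because $t_kc^Td_k=\|d_k\|^2+h_k$. Multiplying a constraint or $c$ by a positive number changes neither the hull nor the ray, and so does not affect the run from a given initial target.

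We use two results of Li et al. (2026). By their Theorem 2, the run is finite, and if $(\mathrm P)$ is bounded then $d_k/h_k$ is optimal at the last nonterminal iteration. By their Theorem 4, the corral-repair variant CR-P-LPN generates the same targets. All our bounds therefore apply to both methods.

**Primal and dual iterates.** Let $N$ be the number of outer iterations and put $K:=N-2$. The nonterminal iterations are $0,\dots,K$. For these indices define

$$
x_k:=\frac{d_k}{h_k},\qquad e_k:=s-Ax_k,\qquad f_k:=c^Tx_k=\frac1{t_{k+1}},\qquad r_k:=\|x_k\|,\qquad \sigma_k:=\frac{\|d_k\|}{t_k}.
$$

Put $f_{-1}:=1/t_0$. Define $y_k\in\mathbb R^m_{\ge0}$ by $y_{k,i}:=\lambda_i/(t_ks_i)$ for rows $i\in C_k$, with all other entries zero.

**Lemma 1 (Primal form of an outer iteration).** *For $0\le k\le K$, the point $x_k$ lies in $P$. The corral $C_k$ consists of at most $n$ linearly independent rows, all tight at $x_k$. Moreover,*

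$$
c=A^Ty_k+\sigma_kx_k/r_k,\qquad s^Ty_k=f_{k-1},\qquad \max\{\sigma_k,\|A^Ty_k\|\}\le\|c\|, \tag{1}
$$

$$
f_k-f_{k-1}=\sigma_kr_k,\qquad c^Tx\le f_{k-1}+\sigma_k\|x\|\quad(x\in P). \tag{2}
$$

*For $1\le k\le K$,*

$$
\frac{\sigma_k}{\sigma_{k-1}}+\frac{r_{k-1}}{r_k}\le1. \tag{3}
$$

*In particular, the norms $r_k$ increase, the slopes $\sigma_k$ decrease, and $\tau_k:=r_k/\sigma_k$ satisfies $\tau_k\ge4\tau_{k-1}$.*

*Proof.* The inequalities $d_k^Tv_i\le h_k$ give $x_k\in P$. Their average with weights $\lambda_i$ is an equality, so each generator in $C_k$ lies on the hyperplane $d_k^Tv=h_k$. This hyperplane misses the origin. Hence $0\notin C_k$, and affine independence implies linear independence.

We have $A^Ty_k=z_k/t_k$ and $s^Ty_k=1/t_k$. Together with $\|t_kc\|^2=\|d_k\|^2+\|z_k\|^2+2h_k$, these identities prove (1). It follows that, for every $x$,

$$
y_k^T(s-Ax)=f_{k-1}-c^Tx+\sigma_kx_k^Tx/r_k. \tag{4}
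$$

The left side vanishes at $x_k$ and is nonnegative on $P$, which proves (2). Applying (2) at index $k-1$ to the point $x_k$ gives

$$
\sigma_kr_k+\sigma_{k-1}r_{k-1}=f_k-f_{k-2}\le\sigma_{k-1}r_k.
$$

This is (3). Finally, two positive numbers with sum at most one have product at most $1/4$. ∎

A vector $u$ *conforms to* $u'$ if $u_iu_i'>0$ whenever $u_i\ne0$.

**Lemma 2 (Comparison of two iterations).** *For indices in $\{0,\dots,K\}$,*

$$
y_k^Te_l\le\sigma_kr_l\qquad(l\ge k-1), \tag{5}
$$

$$
y_k^Te_j\ge\sigma_pr_p-\sigma_kr_j\qquad(j<p<k). \tag{6}
$$

*For any two indices $j,k$, if $Ag$ conforms to $A(x_k-x_j)$, then*

$$
y_{k,i}\,a_i^Tg\le(\sigma_j+\sigma_k)\|g\|\qquad(i\in C_k). \tag{7}
$$

*Proof.* Inequality (5) follows from (4) and $f_l\ge f_{k-1}$. For (6), use (4) and $f_{k-1}-f_j\ge f_p-f_{p-1}=\sigma_pr_p$.

The vector $A(x_k-x_j)=e_j-e_k$ is nonnegative on $C_k$ and nonpositive on $C_j$. The same holds for $Ag$. Hence, by (1),

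$$
y_{k,i}a_i^Tg\le(y_k-y_j)^TAg=(\sigma_jx_j/r_j-\sigma_kx_k/r_k)^Tg,
$$

and (7) follows. ∎

## 4 Rational Data: A Linear Outer-Iteration Bound

Since $\tau_k$ grows geometrically, it suffices to bound it near both ends of the run. Each bound needs only minors of the input.

**Theorem 1 (Rational-data outer-iteration bound).** *Suppose that $A,s,c$ are integral, and let $\Delta$ be the largest absolute value of a minor of $\begin{bmatrix}A&s\\c^T&0\end{bmatrix}$. For every admissible real $t_0$,*

$$
N\le3+3\log_2(\sqrt n\,\Delta). \tag{8}
$$

*For rational row-polar data, let $\mathcal L_*\le\mathcal L$ be the largest total binary length of at most $n+1$ of the vectors $v_1,\dots,v_m,c$. Then*

$$
N\le3\mathcal L_*+\tfrac32\log_2n+3=O(\mathcal L).
$$

*Proof.* We may assume $K\ge1$. Put $U:=\sqrt n\,\Delta$, so that $\|a_i\|,\|c\|\le U$. A row tight at $x_0$ gives $1\le s_i\le Ur_0$. Also $\sigma_0\le U$ by (1). Hence $\tau_0\ge U^{-2}$.

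Next we bound $\sigma_{K-1}$ from below. A positive multiple of $x_K-x_{K-1}$ solves

$$
a_i^Tg\le0\quad(i\in C_{K-1}),\qquad c^Tg=1.
$$

A minimal face of this polyhedron is the solution set of $c^Tg=1$ and some equations $a_i^Tg=0$. By Cramer's rule, it contains a point with $\|g\|_\infty\le\Delta$. For this point, (1) gives

$$
1=c^Tg\le\sigma_{K-1}\|g\|\le\sigma_{K-1}U.
$$

The rows in $C_K$ are independent. Cramer's rule therefore also gives a point $\hat x$ with $a_i^T\hat x=s_i$ for $i\in C_K$ and $\|\hat x\|\le U$. By (1),

$$
f_{K-1}=s^Ty_K=(A^Ty_K)^T\hat x\le U^2.
$$

Since $\sigma_{K-1}r_{K-1}\le f_{K-1}$, we obtain $\tau_{K-1}\le f_{K-1}/\sigma_{K-1}^2\le U^4$. Lemma 1 now yields $4^{K-1}\le U^6$, which is (8).

*Encoding estimate.* Write the constraints as $v_i^Tx\le1$. Multiply each constraint, and the objective, by the product of its denominators. A vector with entries $p_j/q_j$ produces an integer row of the augmented matrix whose $\ell_1$-norm is at most

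$$
\Bigl(\prod_jq_j\Bigr)\Bigl(1+\sum_j|p_j|/q_j\Bigr)\le\prod_j(q_j+|p_j|).
$$

The binary logarithm of the right side is at most the encoding length of the vector. A minor uses at most $n+1$ rows and is bounded by the product of their $\ell_1$-norms. Thus $\Delta\le2^{\mathcal L_*}$. ∎

If the entries of the generators and of $c$ belong to a fixed finite set of rationals, we may clear one common denominator. Hadamard's inequality and (8) then give $N=O(n\log2n)$.

## 5 Real Data: Bounds Depending Only on the Matrix

All data may now be real. Let $\delta=\delta(A)\in(0,1]$ be the least nonzero distance from a vector $a_i/\|a_i\|$ to the span of a set of rows, with the empty set allowed. Put

$$
\Lambda:=\ln(8n/\delta).
$$

Row scaling preserves both $\delta$ and the run. In Lemmas 3–5 and the proof of Theorem 2, we therefore assume $\|a_i\|=1$.

By (3), the norm grows quickly whenever the slope decreases slowly. We first limit how often the slope can decrease substantially. We then show that sustained norm growth either brings a new row into a corral or reduces a determinant.

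### 5.1 Decrease of the Slope

**Lemma 3 (Multiplier proximity).** *If $j<k$, $i\in C_k$, and $e_{j,i}>0$, then $y_{k,i}\le2\sigma_j/\delta$.*

*Proof.* Consider the vectors $g$ in the row space for which $Ag$ conforms to $A(x_k-x_j)$. They form a pointed polyhedral cone containing the projection of $x_k-x_j$ onto the row space. Since $a_i^T(x_k-x_j)=e_{j,i}>0$, some extreme ray $g$ has $a_i^Tg>0$.

The rows orthogonal to this ray span its orthogonal complement in the row space. The distance from $a_i$ to their span is $a_i^Tg/\|g\|$, so this ratio is at least $\delta$. Now apply (7). ∎

**Lemma 4 (Truncated slope decrease).** *With $\ell_k:=\ln(\sigma_{k-1}/\sigma_k)$,*

$$
\sum_{k=1}^K\min\{\ell_k,\Lambda\}\le6n\Lambda .
$$

*Proof.* Assume $K\ge1$. Let $\mathcal B$ consist of $\sigma_K$ and the numbers $y_{K,i}$ for $i\in C_K$. Thus $|\mathcal B|\le n+1$.

Fix $1\le k\le K$ and expand $c$ by (1) at index $K$. Rows tight at $x_{k-1}$ have nonpositive inner product with $x_k-x_{k-1}$, and $\|x_k-x_{k-1}\|\le2r_k$. Therefore

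$$
\sigma_kr_k=c^T(x_k-x_{k-1})\le2r_k\Bigl(\sigma_K+\sum_{i\in C_K:\ e_{k-1,i}>0}y_{K,i}\Bigr).
$$

The largest term $\beta\in\mathcal B$ in the parentheses satisfies $\sigma_k\le2(n+1)\beta\le4n\beta$. It also satisfies $\beta\le2\sigma_{k-1}/\delta$, by Lemma 3 or by $\sigma_K\le\sigma_{k-1}$. Hence the interval $[\sigma_k,\sigma_{k-1}]$ meets the window $[\delta\beta/2,\,4n\beta]$.

Each window has logarithmic length $\Lambda$, and the intervals $[\sigma_k,\sigma_{k-1}]$ have disjoint interiors. The intervals contained in one window contribute at most $\Lambda$ to the sum. At most two other intervals meet that window, and each contributes at most $\Lambda$. The total is at most $3(n+1)\Lambda\le6n\Lambda$. ∎

### 5.2 A Determinant Potential

Put $\zeta:=\exp(-2\Lambda)$. For $0\le k\le K$, let $Z_k$ be the list consisting of the vectors

$$
\frac{x_l}{\max\{r_l,r_k\}}\qquad(0\le l\le K)
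$$

and the $n$ coordinate unit vectors multiplied by $\zeta$. The list uses the whole run, including the iterations after $k$.

Let $V_k$ be the largest absolute determinant of $n$ vectors from $Z_k$. All listed vectors have norm at most one, and increasing $k$ multiplies each by a factor in $(0,1]$. Consequently,

$$
1\ge V_0\ge V_1\ge\dots\ge V_K\ge\zeta^n. \tag{9}
$$

**Lemma 5 (Determinant decrease).** *Let $R:=(2n)^3$ and $0\le j<p<k\le K$. Suppose that*

$$
r_p\ge Rr_j,\qquad r_k\ge Rr_p,\qquad \ln(\sigma_j/\sigma_k)\le\Lambda,\qquad C_{p+1}\subseteq C_0\cup\dots\cup C_j.
$$

*Then $V_k\le V_j/(2n)$.*

*Proof.* We find a row on which $Z_k$ is much narrower than $Z_j$. Write $y:=y_{p+1}$ and $\sigma:=\sigma_{p+1}$. By (6),

$$
y^Te_j\ge(R-1)\sigma r_j\ge4n^3\sigma r_j.
$$

Some $i\in C_{p+1}$ therefore has $y_ie_{j,i}\ge4n^2\sigma r_j$. Put $\omega:=\max_{z\in Z_j}|a_i^Tz|>0$.

Row $i$ is tight at some $x_l$ with $l\le j$, and $x_l/r_j\in Z_j$. Thus $s_i\le\omega r_j$. Since also $|a_i^Tx_j|\le\omega r_j$, we have $e_{j,i}\le2\omega r_j$. It follows that

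$$
\sigma/y_i\le\omega/(2n^2). \tag{10}
$$

We claim that $|a_i^Tz|\le\omega/(2n^2)$ for every $z\in Z_k$. There are three cases.

1. The vector comes from $x_l$ with $l\le p$. It equals its counterpart in $Z_j$ times $\max\{r_l,r_j\}/r_k\le1/R$. Hence $|a_i^Tz|\le\omega/R$.
2. The vector comes from $x_l$ with $l>p$. Here $|a_i^Tx_l|=|s_i-e_{l,i}|\le\max\{s_i,e_{l,i}\}$. We have $s_i/r_k\le\omega/R^2$, and (5) gives $e_{l,i}/r_l\le\sigma/y_i$. Now use (10).
3. The vector is a scaled coordinate vector. Lemma 3 gives $\sigma/y_i\ge\delta\sigma/(2\sigma_j)\ge(\delta/2)\exp(-\Lambda)\ge\zeta$. Again use (10).

Choose $z^1,\dots,z^n\in Z_k$ attaining $V_k$, and choose $z\in Z_j$ with $|a_i^Tz|=\omega$. Write $z=\sum_\nu\alpha_\nu z^\nu$. The claim gives $\sum_\nu|\alpha_\nu|\ge2n^2$, so $|\alpha_\nu|\ge2n$ for some $\nu$.

Replacing $z^\nu$ by $z$ multiplies the absolute determinant by at least $2n$. Replacing the other columns by their counterparts in $Z_j$ cannot reduce it. Thus $V_j\ge2nV_k$. ∎

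### 5.3 The Outer-Iteration Bound

Let $m_*\le m$ be the number of distinct rows in $C_0,\dots,C_K$.

**Theorem 2 (Matrix-only outer-iteration bound).** *For all real data, every admissible $t_0$, and every integer $1\le H\le\lceil\ln2n\rceil$,*

$$
N\le2H(m_*+2)+20\,(2n)^{3/H}\,n\Lambda. \tag{11}
$$

*In particular,*

$$
N=O\bigl(m\log2n+n\log(2n/\delta)\bigr),
$$

*and $N=O(m/\varepsilon+n^{1+\varepsilon}\Lambda)$ for every $\varepsilon\in(0,1]$. The implied constants are absolute.*

*Proof.* We may assume $K\ge1$. Put $\eta:=H(2n)^{-3/H}$, so that $\eta\le H\le\Lambda$. Divide the steps from $x_0$ to $x_K$ into $B:=\lfloor K/(2H)\rfloor$ consecutive blocks of $2H$ steps and a remainder. Then $N\le2H(B+2)$. For a block, denote the first, middle, and last indices by $j$, $p=j+H$, and $k=j+2H$.

A block with $\ln(\sigma_j/\sigma_k)>\eta$ contributes at least $\eta$ to the sum in Lemma 4. There are at most $6n\Lambda/\eta$ such blocks.

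If $C_{p+1}\not\subseteq C_0\cup\dots\cup C_j$, some row first appears in a corral at an index in $(j,k]$. There are at most $m_*$ such blocks.

Consider any remaining block. By (3), $r_{l-1}/r_l\le1-\exp(-\ell_l)\le\ell_l$. The arithmetic–geometric mean inequality gives

$$
\frac{r_j}{r_p}\le\prod_{l=j+1}^p\ell_l\le\Bigl(\frac\eta H\Bigr)^H=(2n)^{-3}.
$$

The same bound holds for $r_p/r_k$, so Lemma 5 applies. By (9), there are at most $2n\Lambda/\ln2n$ such blocks.

Adding the three counts and using $H\le2\ln2n$, we obtain

$$
N\le2H(m_*+2)+12(2n)^{3/H}n\Lambda+8n\Lambda .
$$

This proves (11). For the last two bounds, take $H=\lceil\ln2n\rceil$ and $H=\min\{\lceil3/\varepsilon\rceil,\lceil\ln2n\rceil\}$, respectively. ∎

**Corollary 1 (Integer and rational matrices).** *Let $b,c,\bar x$, and the admissible value $t_0$ be real. If $A$ is integral with all minors at most $\Delta_A$ in absolute value, then*

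$$
N=O\bigl((m+n)\log2n+n\log\Delta_A\bigr).
$$

*Thus $N=O((m+n)\log2n)$ for totally unimodular $A$. If $A$ is rational with binary length $\mathcal L_A$, then $N=O(n\mathcal L_A)$.*

*Proof.* We recall the standard estimate

$$
\delta\ge1/(n\Delta_A^2). \tag{12}
$$

Let $a_i$ lie outside the span of independent rows indexed by $I$. Choose a nonsingular square submatrix on the rows $I\cup\{i\}$. The cofactors of row $i$, padded with zeros, form a vector $g$ orthogonal to the rows in $I$, with $|a_i^Tg|\ge1$. Both $\|g\|$ and $\|a_i\|$ are at most $\sqrt n\,\Delta_A$. This proves (12), and Theorem 2 gives the first bound.

For rational $A$, clearing denominators row by row as in Theorem 1 gives $\Delta_A\le2^{\mathcal L_A}$. Since $mn\le\mathcal L_A$, the last bound follows. ∎

The outer count is therefore strongly polynomial whenever $\log\Delta_A$ is polynomial in $m$ and $n$, as in the combinatorial LPs of Tardos (1986).

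### 5.4 Extension: Diagonal Scaling of the Variables

The implementations of Li et al. (2026) rescale the variables by a positive diagonal matrix. Such a scaling can make $\delta$ arbitrarily small. The next bound is unaffected by it.

Call $g\ne0$ *elementary* if $(Ag,g)$ has inclusion-minimal support among the nonzero vectors of this form. Let $\kappa(A)$ be the largest ratio of the absolute values of two nonzero entries of $(Ag,g)$, over all elementary $g$. Define

$$
\kappa^*:=\inf\{\kappa(D_1AD_2):D_1,D_2\text{ positive diagonal}\}.
$$

For integral $A$, Cramer's rule gives $\kappa(A)\le\Delta_A$.

We use conformal decomposition (see Dadush et al., 2022, Lemma 2.3): every $x\in\mathbb R^n$ is a sum of at most $n$ elementary vectors $g$ for which $(Ag,g)$ conforms to $(Ax,x)$. Each summand satisfies $\|g\|\le\|x\|$.

**Theorem 3 (Scaling-invariant outer-iteration bound).** *For all real data and every admissible $t_0$,*

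$$
N=O\bigl(mn\log(2n\kappa^*)\bigr).
$$

*Proof.* Fix $D_1,D_2$ and put $\kappa:=\kappa(D_1AD_2)$. Let $g$ be elementary for $A$, with $a_i^Tg\ne0$, and let $l$ index an entry of $g$ of largest absolute value. Since $D_2^{-1}g$ is elementary for $D_1AD_2$,

$$
\frac1{\sqrt n\,\kappa}\le(D_1)_{ii}(D_2)_{ll}\,\frac{|a_i^Tg|}{\|g\|}\le\kappa. \tag{13}
$$

For a fixed row $i$, the nonzero ratios $|a_i^Tg|/\|g\|$ thus lie in $n$ windows, each of logarithmic length $\ln(\sqrt n\,\kappa^2)$.

Put $R:=8n^3+1$, and divide the run into blocks of $\lceil\log_2R\rceil+2$ steps and a remainder. For a block from $j$ to $k$,

$$
\frac{\sigma_{j+1}}{\sigma_{k-1}}\cdot\frac{r_{k-1}}{r_{j+1}}=\frac{\tau_{k-1}}{\tau_{j+1}}\ge R^2.
$$

Hence $\sigma_pr_p\ge R\sigma_kr_j$ for $p=j+1$ or $p=k-1$. By (6), some $i\in C_k$ satisfies

$$
YE\ge8n^2,\qquad\text{where } Y:=y_{k,i}/\sigma_k,\quad E:=e_{j,i}/r_j.
$$

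Label the block with this row.

Let $[j_\nu,k_\nu]$, $\nu=1,\dots,M$, be the successive blocks with label $i$, and let $Y_\nu,E_\nu$ be their associated values. For $\nu<M$, the vector $x_{k_\nu}-x_{j_{\nu+1}}$ has norm at most $2r_{j_{\nu+1}}$. Its inner product with $a_i$ is $E_{\nu+1}r_{j_{\nu+1}}$. Some summand $g$ of its conformal decomposition therefore satisfies

$$
\frac{E_{\nu+1}}{2n}\le\omega_\nu:=\frac{a_i^Tg}{\|g\|}\le\frac2{Y_\nu},
$$

where the upper bound follows from (7) and $k_\nu\le j_{\nu+1}$. For $\nu\le M-2$, this gives

$$
\omega_\nu\ge4n/Y_{\nu+1}\ge2n\,\omega_{\nu+1}.
$$

Each window in (13) thus contains at most $1+\ln(\sqrt n\,\kappa^2)/\ln2n$ of the numbers $\omega_\nu$. Hence $M=O(n\ln(2n\kappa)/\ln2n)$. There are $m$ labels, and each block has $O(\log2n)$ steps. Taking the infimum over $D_1,D_2$ completes the proof. ∎

In particular, a totally unimodular LP needs $O(mn\log2n)$ outer iterations under every positive diagonal scaling.

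## 6 Matching Lower Bounds

Both families below have finite optimal value, so $f_K$ equals that value. In each case we bound the factor by which $f_k$ can grow in one iteration.

### 6.1 Dependence on the Number of Rows

**Proposition 1 (Planar instances).** *For every $m\ge2$, there is an LP with two variables, $m$ rows, and $\delta\ge m^{-2}$ on which $N\ge m/7$ for every admissible $t_0$.*

*Proof.* Maximize $\xi_2$ subject to

$$
\xi_2-(m-i)\xi_1\le m^{i-1}\qquad(i=1,\dots,m).
$$

Every row has norm at most $m$, and two distinct rows have a nonzero integer determinant. Thus $\delta\ge m^{-2}$. The optimal value is $m^{m-1}$, and row 1 forces $t_0>1$, so $f_{-1}<1$.

Suppose that $x_k=(\xi_1,\xi_2)$ has $f_k=\xi_2\ge2$. Row 1 gives $\xi_1\ge\xi_2/(2m)$. The second coordinate of the first identity in (1), together with $\sigma_k\le f_k/r_k$, gives

$$
\sum_iy_{k,i}=1-\frac{\sigma_k\xi_2}{r_k}\ge\frac{\xi_1^2}{r_k^2}\ge\frac1{5m^2}.
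$$

Let $i:=\min C_k$. Then $f_{k-1}=s^Ty_k\ge m^{i-1}/(5m^2)$.

If $i<m$, subtracting the tight row $i$ from row $i+1$ gives $\xi_1\le m^i$, and hence $\xi_2\le m^{i+1}$. The latter bound also holds for $i=m$. Thus $f_k\le5m^4f_{k-1}\le m^7f_{k-1}$.

Including the case $f_k<2$, we have $f_k\le m^7\max\{1,f_{k-1}\}$ for every $k$. Therefore $m^{m-1}\le m^{7(K+1)}$, which implies $N\ge m/7$. ∎

### 6.2 Dependence on Encoding Length and Conditioning

**A folded polyhedron.** Fix integers $q\ge2$ and $d\ge1$. Put $T:=q^d$ and $T_l:=q^{d-l}$. For $u=(u',u'')\in\mathbb R^2$ and real $\beta$, define

$$
\psi_\beta(u):=2^{-\beta}u'+2^\beta u'',\qquad \varphi_l(\beta):=\operatorname{dist}(\beta,2T_l\mathbb Z).
$$

The fold $\varphi_l$ is 1-Lipschitz and takes values in $[0,T_l]$. It has constant slope $+1$ or $-1$ between consecutive multiples of $T_l$.

Let $\Gamma\subset\mathbb R^{2d+3}$ consist of the points $x=(u_0,\dots,u_d,w)$ satisfying

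$$
2^l\psi_{\varphi_l(\beta)}(u_l)-2^{l-1}\psi_\beta(u_{l-1})\le2^{-l}\qquad(1\le l\le d,\ \ \beta=0,T_l,\dots,qT_l), \tag{14}
$$

$$
2w-2^d\psi_\beta(u_d)\le1\quad(\beta=0,1),\qquad u_0''\le1,\qquad w\le2^T. \tag{15}
$$

The origin is strictly feasible.

**Lemma 6 (Square-root growth).** *Every $x\in\Gamma$ satisfies $w\le3\sqrt{\|x\|}$. For every $\theta\in[1,2^T]$, some $x\in\Gamma$ has $w=\theta$ and $\|x\|\le2\theta^2$.*

*Proof.* We first extend (14) to every real $\beta\in[0,T_{l-1}]$. Put $S(\xi):=2^\xi-2^{-\xi}$. For $0\le\xi\le T_l$, let

$$
\mu:=S(T_l-\xi)/S(T_l),\qquad \mu':=S(\xi)/S(T_l).
$$

These coefficients are nonnegative. Their sum is at most one, since $S$ is convex on $[0,\infty)$ and $S(0)=0$. Expansion gives $\mu+\mu'2^{\pm T_l}=2^{\pm\xi}$, and therefore

$$
\psi_{\gamma\pm\xi}=\mu\psi_\gamma+\mu'\psi_{\gamma\pm T_l}\qquad\text{for all real }\gamma.
$$

Combining two consecutive rows of (14) with weights $\mu,\mu'$ proves the extension.

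Take an integer $\beta\in[0,T]$. Its successive images under $\varphi_1,\dots,\varphi_d$ are integers, and the last is $0$ or $1$. Summing the corresponding inequalities in (14) and (15) gives

$$
2w\le\psi_\beta(u_0)+2\le2^{-\beta}\|x\|+2^\beta+2.
$$

If $1\le\|x\|\le4^T$, the choice $\beta=\lfloor\log_4\|x\|\rfloor$ yields $2w\le5\sqrt{\|x\|}$. For smaller norms use $w\le\|x\|$, and for larger norms use $w\le2^T$. This proves the first statement.

For the second, set $\alpha_0:=\log_2\theta$ and $\alpha_l:=\varphi_l(\alpha_{l-1})$. Take

$$
w:=\theta,\qquad u_l:=2^{-l}\theta\,(2^{\alpha_l},2^{-\alpha_l}).
$$

Then $2^l\psi_\beta(u_l)=\theta(2^{\alpha_l-\beta}+2^{\beta-\alpha_l})$. This quantity is at least $2\theta$ and increases with $|\alpha_l-\beta|$. Since the folds are 1-Lipschitz, (14) holds. So does (15), with $u_0''=1$. Finally, $0\le\alpha_l\le\alpha_0$ gives

$$
\|x\|^2\le\theta^2+2\theta^4\sum_{l\ge0}4^{-l}\le4\theta^4.\qquad∎
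$$

A product of rescaled copies extends the range of this growth without changing $\delta$.

**Theorem 4 (Outer-iteration lower bound).** *Let $q\ge2$, $d\ge1$, and $G\ge1$ be integers, and put $T=q^d$. There is a rational LP with*

$$
n=G(2d+3),\qquad m\le qn,\qquad\Lambda=\Theta(T+\log n)
$$

*on which $N\ge GT/9$ for every admissible $t_0$. For $q=2$ and $G=1$, the value $t_0=3$ is admissible and the row-polar input has length $\Theta(T)$. Hence the worst-case number of outer iterations on inputs of length at most $\mathcal L$ is $\Theta(\mathcal L)$.*

*Proof.* Take

$$
P:=\prod_{j=0}^{G-1}4^{jT}\Gamma,\qquad c^Tx:=\sum_{j=0}^{G-1}2^{-jT}w^{(j)},
$$

where $w^{(j)}$ is the last coordinate of copy $j$. Each copy has $d(q+1)+4\le q(2d+3)$ rows.

*Iteration count.* Let $x\in P$ and $r:=\|x\|$. By Lemma 6, term $j$ of $c^Tx$ is at most

$$
\min\{2^{-jT}r,\ 3\sqrt r,\ 2^{(j+1)T}\}.
$$

The terms with $2^{(j+1)T}\le\sqrt r$ sum to at most $\frac43\sqrt r$, as do those with $2^{jT}\ge\sqrt r$. At most one term remains. Thus

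$$
c^Tx\le6\sqrt{\|x\|}\qquad(x\in P). \tag{16}
$$

Conversely, write any $\theta\in[1,2^{GT}]$ as $2^{jT}\theta'$, with $0\le j<G$ and $\theta'\in[1,2^T]$. Place $4^{jT}$ times the point of Lemma 6 for $\theta'$ in copy $j$, and zero elsewhere. This feasible point has objective $\theta$ and norm at most $2\theta^2$. The optimal value lies between $2^{GT}$ and $2^{GT+1}$.

Put $\nu:=\max\{1,f_{k-1}\}$. If $2\nu\le2^{GT}$, apply (2) to the preceding point with $\theta=2\nu$. Together with (16), this gives

$$
\frac1{8\nu}\le\sigma_k\le\frac{f_k}{r_k}\le\frac{36}{f_k},
$$

so $f_k\le288\nu$. If $2\nu>2^{GT}$, the bound on the optimal value gives $f_k\le4\nu$.

The first row of (15) in copy $0$ has a generator $v$ with $c^Tv=2>\|c\|^2$. Hence $f_{-1}<1$. It follows that $2^{GT}\le f_K\le288^{K+1}$, and so $N\ge GT/9$.

*Conditioning.* The matrix is block diagonal with identical blocks, so $\delta$ equals its value for one copy. In that copy, multiply the two columns of $u_l$ by $2^{T_l}$. The resulting matrix is integral, and the entries of these columns have absolute value at most $2^{l+2T_l}$. Its minors are at most

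$$
2\,(2d+3)!\prod_{l=0}^d4^{\,l+2T_l}=2^{O(T)},
$$

because $\sum_lT_l\le2T$ and $d^2=O(T)$. The column multipliers lie in $[1,2^T]$, so they change $\delta$ by a factor of at most $2^T$. By (12), $\delta\ge2^{-O(T)}$.

In the other direction, take the row of (14) with $l=1$ and $\beta=T$. Its coefficient of $u_0''$ is $-2^T$, and its other entries form a nonzero vector of norm at most $2^{2+T/2}$. Comparison with the row $u_0''\le1$ gives $\delta\le2^{2-T/2}$. Therefore $\Lambda=\Theta(T+\log n)$.

*Encoding estimate.* Let $q=2$ and $G=1$. Then $\max_ic^Tv_i/\|c\|^2=2$, so $t_0=3$ is admissible. Level $l$ of (14) has three generators, each with four nonzero entries of length $O(l+T_l)$. The generator of $w\le2^T$ has length $\Theta(T)$. All remaining entries, including zeros, take $O(d^2)$ bits. The total length is $\Theta(T)$.

Since $T$ ranges over all powers $2^d$, this proves the lower bound $\Omega(\mathcal L)$. Theorem 1 supplies the upper bound. ∎

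With $d=2$ and $q\ge\log_22n$, these instances have $m\log2n=O(n\Lambda)$ and $N=\Omega(n\Lambda)$. They attain Theorem 2 up to a constant while using only $O(n\sqrt\Lambda)$ rows. With $q=2$ and $T\ge\log_2n$, they have $m\le2n$ and $N=\Omega(n\Lambda/\log\Lambda)$.

## 7 Discussion

Theorems 1 and 2 serve different inputs. The first is independent of $m$ when the individual rows have short encodings. The second does not deteriorate when the interior point approaches the boundary or the objective has widely varying coefficients.

Bound (11) also connects the outer count with the persistence of corrals. Its first term counts only rows that actually appear in a terminal corral. For a well-conditioned matrix, a long run must therefore use many distinct corral rows.

### Limitations

The results count exact projections and do not bound total running time. Wolfe's algorithm with the linear-optimization rule can take exponentially many steps on general nearest-point problems (Disser and Mosis, 2026).

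We do not know whether the factor $\log2n$ multiplying $m$ is necessary. Theorem 2 removes it when $m\ge n^{1+\varepsilon}\Lambda$ for a fixed $\varepsilon>0$. For $m=O(n)$, our examples leave a gap of a factor $\log\Lambda$. We claim no matching lower bound for Theorem 3 or for the last three rows of the table in Section 1.

## 8 Conclusion

The worst-case outer-iteration count of P-LPN and CR-P-LPN on rational data is $\Theta(\mathcal L)$. For real data, the constraint matrix alone bounds the count by $O(m\log2n+n\log(2n/\delta))$. The count is strongly polynomial for combinatorial LPs and remains so under arbitrary positive diagonal scaling. Whether $O(m+n\log(2n/\delta))$ outer iterations always suffice remains open.

## References

- A. Ben-Tal and A. Nemirovski (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26, 193–205.
- T. Brunsch and H. Röglin (2013). Finding short paths on polytopes by the shadow vertex algorithm. *ICALP*, 279–290.
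- W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos (1986). Sensitivity theorems in integer linear programming. *Mathematical Programming* 34, 251–264.
- D. Dadush, S. Huiberts, B. Natura, and L. A. Végh (2020). A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. *STOC*; arXiv:1912.06252.
- D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh (2022). On circuit diameter bounds via circuit imbalances. *IPCO*; arXiv:2111.07913.
- Y. Disser and N. Mosis (2026). Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680.
- F. Eisenbrand and S. Vempala (2017). Geometric random edge. *Mathematical Programming* 164, 325–339; arXiv:1404.1568.
- S. Fujishige, T. Hayashi, K. Yamashita, and U. Zimmermann (2009). Zonotopes and the LP-Newton method. *Optimization and Engineering* 10, 193–205.
- V. Kaibel and K. Pashkovich (2011). Constructing extended formulations from reflection relations. *IPCO*; arXiv:1011.3597.
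- T. Kitahara and N. Sukegawa (2019). A simple projection algorithm for linear programming problems. *Algorithmica* 81, 167–178.
- Y. Li, Y. Matsuno, and J. Shi (2026). Row-polar LP-Newton for linear programming with corral repair. arXiv:2609.13755.
- T. Radzik (1992). Newton's method for fractional combinatorial optimization. *FOCS*, 659–669.
- É. Tardos (1986). A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research* 34, 250–256.
- S. A. Vavasis and Y. Ye (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming* 74, 79–120.
- P. Wolfe (1976). Finding the nearest point in a polytope. *Mathematical Programming* 11, 128–149.
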